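\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,paralist}
\newcommand{\pp}{\mathbf{P}}
\newcommand{\rr}{\mathbf{R}}
\newcommand{\kk}{\mathbf{K}}
\newcommand{\ii}{\mathbf{I}}
\newcommand{\dd}{\mathbf{D}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\zz}{\mathcal{Z}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wip}{V^{(N)}_{\mathrm{WIP}}(h)}
\newcommand{\opt}{V^{(N)}_{\mathrm{opt}}(h)}
\newcommand{\rel}{V_{\mathrm{rel}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}

\title{The Asymptotic Optimality of Whittle Index Policy\\
Depends Arbitrarily on the Degree of Synchrony}
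\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population of restless bandits has the same Whittle indices and the same relaxation whether the bandits move all together or one at a time. Gast, Gaujal and Yan found bandits for which Whittle index policy is asymptotically optimal in the asynchronous model only. We ask whether asynchrony always helps. Let $h\in[0,1]$ be the proportion of bandits that move together. For any two disjoint closed sets $A,B\subset[0,1]$, we construct one indexable bandit for which the policy becomes optimal exponentially fast when $h\in A$, and loses a constant amount per bandit in steady state when $h\in B$. In particular, the policy can succeed in the synchronous model and fail in the asynchronous one. For local stability, asynchrony does help, and we compute by how much. Stability holds for all indexable bandits whose ergodicity coefficient is below $1/2$ in the synchronous model, and below $0.649\ldots$ in the asynchronous model. Both constants are sharp. The second is Solomyak's transversality constant from the theory of Bernoulli convolutions.
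\end{abstract}

\section{Introduction}

In a restless bandit problem, a controller supervises $N$ Markov decision processes, called bandits, and keeps a proportion $\alpha$ of them active. Every bandit earns rewards and changes state whether it is active or not. Whittle \cite{Whittle} relaxed the budget constraint to a time average. From this relaxation he derived an index for each state, and he proposed to activate the bandits of largest index. He conjectured that, when the indices exist, this \emph{Whittle index policy} (WIP) is optimal in the limit $N\to\infty$.

Weber and Weiss \cite{WW} studied the conjecture in the \emph{asynchronous} model, in which the bandits jump one at a time in continuous time. They proved it when the mean field dynamics has a globally attracting fixed point, and disproved it in general. Gast, Gaujal and Yan \cite{GGY} showed that the gap is exponentially small if the attraction is uniform and the fixed point is non-singular. They also treated the \emph{synchronous} model, in which all bandits jump at every step. These results extend to other priority policies \cite{Verloop,GGY2}. Hong, Xie, Chen and Wang \cite{HXCW1,HXCW2} later designed policies of a different kind that need no global attractor. They also point out, from examples, that a locally stable fixed point need not attract all trajectories.

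It is observed in \cite{GGY} that the two models share their indices, their relaxed value and their fixed point. Even so, that paper gives three-state bandits for which synchronous WIP falls into a cycle of period two, while asynchronous WIP is asymptotically optimal, as it must be with three states \cite{WW2}. The eigenvalues explain this: a stable synchronous fixed point stays stable in the asynchronous model, but not conversely. It is then natural to expect that WIP can only gain from desynchronizing the bandits. We have not found this question in the literature.

\subsection*{Contributions}

We join the two models by a \emph{degree of synchrony} $h\in[0,1]$, which is the probability that a bandit moves at a given decision epoch. The synchronous model is $h=1$ and the asynchronous model is $h=0$.

\begin{itemize}
\item Our main result, Theorem~\ref{th:main}, shows that Whittle's conjecture has no monotonicity in $h$. One bandit can satisfy it, with exponential rate, on any closed set of values of $h$, and violate it on any disjoint closed set. The fixed point of this bandit is non-singular and locally stable for every $h$. The violation is proved in steady state, so it is not an effect of a bad initial condition.

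\item Theorem~\ref{th:thresholds} measures what asynchrony does provide, in terms of the ergodicity coefficient $\kappa$ of a bandit and for any number of states. In the synchronous model, the conjecture holds when $\kappa<1/2$, and for each larger $\kappa$ it can fail through an unstable fixed point. In the asynchronous model, the fixed point is stable when $\kappa<\kappa_*=0.649\ldots$, and it can be unstable for each larger $\kappa$.
\end{itemize}

We borrow several ideas. Marginal work as a tool for indexability is due to Ni\~no-Mora \cite{NM}. To decide which of two attractors carries the stationary law, we compare escape costs in the manner of Freidlin and Wentzell \cite{FW}. The bandits that we build are phase oscillators coupled through their mean, as in Kuramoto's model \cite{Kuramoto}. The number $\kappa_*$ was found by Solomyak \cite{Solomyak} as the smallest double zero of a power series $1+\sum c_jx^j$ with $c_j\in[-1,1]$; see also \cite{SS}. Complex zeros of these series were studied by Beaucoup, Borwein, Boyd and Pinner \cite{BBBP}.

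\subsection*{Organization of the paper}
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the two theorems and sketches their proofs. Section~\ref{sec:three} works out a three-state example, and Section~\ref{sec:conclusion} lists open questions. The complete proofs are in the appendices.

\section{The partially synchronous restless bandit model}\label{sec:model}

\subsection{Model description}

A bandit consists of two stochastic matrices $\pp^0,\pp^1$ and two reward vectors $\rr^0,\rr^1$ on $\{1,\dots,d\}$. We fix a rational $\alpha\in(0,1)$ and consider only those $N$ for which $\alpha N$ is an integer. The model with degree of synchrony $h$ is as follows.
\begin{enumerate}
\item Each of the $N$ bandits has its own independent clock. If $h>0$, time runs in $h\mathbb N$, and at each epoch a clock rings with probability $h$. If $h=0$, time is continuous and the clocks are Poisson processes of rate $1$.
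\item At all times, the controller sees the states and gives action $1$ to exactly $\alpha N$ bandits and action $0$ to the others.
\item A bandit in state $i$ under action $a$ earns $R^a_i$ per unit of time. When its clock rings, it draws a new state from the row $\pp^a_i$.
\end{enumerate}
For $h>0$ this is the synchronous model of \cite{GGY} with matrices $(1-h)\ii+h\pp^a$. For $h=0$ it is the model of \cite{WW} with generators $\pp^a-\ii$. We always assume that the bandit is \emph{ergodic}: every stationary policy makes it an irreducible aperiodic chain.

One notation will serve for all $h$. If $h>0$, then $\partial f(t):=(f(t+h)-f(t))/h$, and $\int_s^t$ denotes $h$ times the sum over the epochs of $[s,t)$. If $h=0$, these are the usual derivative and integral. We write $\langle T\rangle\in[T,T+1]$ for the first epoch not smaller than $T$, with $\langle T\rangle=T$ if $h=0$.

\subsection{Indexability and Whittle relaxation}

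If each unit of activation is charged $\nu$, Bellman's equation for one bandit reads
\begin{equation}\label{eq:bellman}
\Gamma(\nu)=\max_{a\in\{0,1\}}\big\{R^a_i-\nu a+\pp^a_i\bv-v_i\big\}.
\end{equation}
Changing $h$ only rescales the bias $\bv$. Let $\dd_i:=\pp^1_i-\pp^0_i$, and let $\Lambda_i(\nu):=R^1_i-R^0_i-\nu+\dd_i\bv$ be the advantage of activating in state $i$. The bandit is \emph{indexable}, with indices $\nu_i$, if $\Lambda_i(\nu)>0$ exactly when $\nu<\nu_i$. As in \cite{GGY}, we require \emph{strict} indexability, which means distinct indices, and we number the states so that $\nu_1>\dots>\nu_d$. WIP spends the budget on state $1$ first, then on state $2$, and so on.

Let $\wip$ and $\opt$ be the long-run average rewards of WIP and of an optimal policy. Let $\rel$ be the best average reward of one bandit that is active a proportion $\alpha$ of the time. This value does not depend on $h$, and
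\begin{equation}\label{eq:rel}
\wip\le\opt\le N\rel,\qquad \lim_{N\to\infty}\opt/N=\rel .
\end{equation}
The limit is \cite[Theorem~1]{WW} for $h=0$. For $h>0$ it is proved in \cite{HXCW1} whenever the optimal relaxed policy is an aperiodic unichain, which covers ergodic bandits.

\subsection{Mean field dynamics}

Let $\MM(t)$ be the empirical distribution of the states under WIP. It lies in the simplex $\Delta^d$. For $\mm\in\Delta^d$, let $\phi(\mm)$ be the expected distribution after every bandit has made one transition under the actions of WIP. The closed \emph{zones} are
\[
\zz_s:=\Big\{\mm:\ \sum_{i<s}m_i\le\alpha\le\sum_{i\le s}m_i\Big\}.
\]
Let $\pi_s$ be the one-bandit policy that activates the states $1,\dots,s$. Let $\pp^{\pi_s}$ be its matrix and $\ba^s$ the indicator column vector of $\{1,\dots,s\}$. By \cite[Lemma~3.1]{GGY}, $\phi$ is continuous, has a unique fixed point $\mm^*$, and is affine on $\zz_s$ with linear part
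\begin{equation}\label{eq:K}
\kk_s=\pp^{\pi_s}-\ba^s\dd_s .
\end{equation}
The point $\mm^*$ is \emph{non-singular} if it lies in only one zone. The mean field dynamics is
\[
\partial\mm=\phi(\mm)-\mm ,
\]
and $\Phi_t$ denotes its time-$t$ map. We call $\mm^*$ a \emph{uniform global attractor} if $\Phi_t\to\mm^*$ uniformly on $\Delta^d$. The compact sets $\Phi_t(\Delta^d)$ decrease, so this holds exactly when $\mm^*$ is the only \emph{entire} trajectory, that is, the only one defined at all positive and negative times.

\section{Main Results}\label{sec:main}

\subsection{Local stability is monotone in the degree of synchrony}

We say that $\kk_s$ is \emph{stable at $h$} if each of its eigenvalues $\lambda$ on the row vectors of sum zero satisfies
\begin{equation}\label{eq:stable}
2(1-\Re\lambda)>h|\lambda-1|^2 .
\end{equation}
This means $|1-h+h\lambda|<1$ when $h>0$, and $\Re\lambda<1$ when $h=0$. A non-singular $\mm^*\in\zz_s$ is \emph{locally stable} if $\kk_s$ is stable. By \eqref{eq:stable}, stability at $h$ implies stability at every smaller $h$. In the same way, if $\Phi_h$ is a contraction for some norm, then by convexity the dynamics contracts that norm for every smaller $h$.

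\subsection{Asymptotic optimality follows no pattern}

\begin{theorem}[Arbitrary dependence on synchrony]\label{th:main}
Let $A$ and $B$ be disjoint closed subsets of $[0,1]$. There exist an ergodic, strictly indexable bandit and a budget $\alpha$ such that:
\begin{enumerate}[(i)]
\item The fixed point $\mm^*$ is non-singular, and it is locally stable for all $h\in[0,1]$.
\item For each $h\in A$, $\mm^*$ is a uniform global attractor, and there are $b,c>0$ with
\[
0\le N\rel-\wip\le b\,e^{-cN}.
\]
\item For each $h\in B$,
\[
\liminf_{N\to\infty}\frac{\opt-\wip}{N}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The proof occupies Appendices~\ref{apx:aux} and~\ref{apx:main}. The priority level $y(t)$ at which the budget runs out is a signal common to all bandits. From the action it receives, a bandit learns whether its own priority is above or below $y(t)$.
\begin{itemize}
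\item Each bandit carries a phase and a bit. Bandits whose bit is $1$ align their phase with the signal. If they are numerous, $y(t)$ oscillates and WIP loses reward. If they are rare, the oscillation dies out.
\item The period of any oscillation is close to a known number $p$. The number of rings of one clock during a period has variance close to $(1-h)p$. A bandit can therefore estimate $h$, and it sets its bit to $1$ when the estimate points to $B$.
\item The oscillation thus sustains itself for $h\in B$ and extinguishes itself for $h\in A$. A further weak rule makes it much more likely for noise to start the oscillation than to stop it. For $h\in B$, the stationary law then moves away from $\mm^*$.
\item An action changes the times at which a bandit will have high priority, but hardly changes how often. This yields indexability.\qedhere
\end{itemize}
\end{proof}

\begin{rem}{\bf The two classical models.}
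With $A=\{1\}$ and $B=\{0\}$, we get a bandit that meets all the hypotheses of \cite[Theorem~3.2]{GGY}, although its asynchronous version is a counterexample to Whittle's conjecture. With $A=\{0,1\}$ and $B=\{1/2\}$, WIP is exponentially optimal in both classical models, but it fails after the usual aperiodicity transformation $\pp^a\mapsto(\ii+\pp^a)/2$.
\end{rem}

\begin{rem}{\bf Other policies.}
In our construction the numbers $\Lambda_i(\nu_s)$, where $\mm^*\in\zz_s$, rank the states as the Whittle indices do. The theorem therefore also holds for the LP-index policy \cite{GGY2}, which ranks states by these numbers. In contrast, the two-set policy of \cite{HXCW2} has an exponentially small gap for every ergodic discrete-time bandit with a non-singular, locally stable fixed point. By (i), it has such a gap on our bandit for every $h>0$.
\end{rem}

\subsection{How much stability does asynchrony provide?}

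Define the \emph{ergodicity coefficient} of a bandit by
\[
\kappa:=\max_{i,j,a,a'}\tfrac12\|\pp^a_i-\pp^{a'}_j\|_1 .
\]
For example, $\kappa\le1-q$ if at each transition the bandit is replaced by a fresh one with probability $q$. Let $\kappa_*=0.649138\ldots$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:kappa}
\sum_{j\ge1}|j-4|\,x^j=3x+2x^2+x^3+\frac{x^5}{(1-x)^2}=4 .
\end{equation}

\begin{theorem}[Sharp thresholds]\label{th:thresholds}
Among ergodic, strictly indexable bandits, the following hold.
\begin{enumerate}[(i)]
\item If $\kappa<1/2$, then for all $h$ and $\alpha$, every $\kk_s$ is stable, $\mm^*$ is a uniform global attractor, and WIP is asymptotically optimal.
\item For each $\kappa\in(1/2,1)$, there are a three-state bandit with coefficient $\kappa$ and a budget such that, at $h=1$, $\mm^*$ is non-singular and unstable and WIP is not asymptotically optimal.
\item If $\kappa<\kappa_*$, then every $\kk_s$ is stable at $h=0$.
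\item For each $\kappa\in(\kappa_*,1)$, there are a bandit with coefficient $\kappa$ and a budget such that $\mm^*$ is non-singular and is unstable for all $h\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Part (ii) is proved in Section~\ref{sec:three} and the rest in Appendix~\ref{apx:thresholds}. Part (i) is an elementary bound: $\phi$ is $2\kappa$-Lipschitz. The same factor $2$ appears in the error bounds of Brown and Smith \cite{BS}.

For (iii), an unstable eigenvalue $\lambda$ yields a zero $\kappa/\lambda$ of a series $G(x)=1+\sum c_jx^j$ with $|c_j|\le1$. This zero lies in the disc of diameter $[0,\kappa]$. Indexability gives $G(\kappa)>0$, so the zeros in this disc come in pairs. We show that the first pair to appear as $\kappa$ grows is Solomyak's double zero. For (iv), we build a bandit whose series is close to the extremal one.
\end{proof}

\section{Illustration: a three-state bandit}\label{sec:three}

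We prove Theorem~\ref{th:thresholds}(ii). The example shows on a small scale how the lemmas of Appendix~\ref{apx:tools} are used.

Let $\mathbf u$ be the uniform law on $\{1,2,3\}$, and take $\alpha=1/2$ and $h=1$. State $3$ under both actions, and state $2$ when active, have the row $\kappa\ee_1+(1-\kappa)\mathbf u$. State $1$ under both actions, and state $2$ when passive, have the row $\kappa\ee_3+(1-\kappa)\mathbf u$. Each marginal work \eqref{eq:work} equals $1$ or $1+\kappa/(1+\kappa)$. By Lemma~\ref{lem:rewards}, suitable rewards make the bandit indexable with $\nu_1>\nu_2>\nu_3$.

Put $y=(m_1-m_3)/2$ and $\rho=(1-\kappa)/6$. In these coordinates $\phi$ is
\[
m_2\mapsto2\rho,\qquad y\mapsto-\kappa\operatorname{sign}(y)\big(|y|+\min(|y|,m_2/2)\big),
\]
and $\zz_2=\{|y|\le m_2/2\}$. In this zone $y$ is multiplied by $-2\kappa<-1$. So the fixed point $(m_2,y)=(2\rho,0)$ is non-singular and unstable, and it is the only entire trajectory in $\zz_2$.

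For small $\epsilon$, $\phi$ maps $\uu=\{|y|\ge\rho,\ m_2\ge2\rho-\epsilon\}$ into its own interior. By \eqref{eq:lln}, the probability of leaving $\uu$ in one step is exponentially small. Now start at $\mm^*$ and add $\theta(\ee_1-\ee_3)$ to all rows during the first step. This has relative entropy $O(\theta^2)$ and gives $y=\theta$. From there $|y|$ grows until it exceeds $\rho$. Since $\theta>0$ is arbitrarily small, Lemma~\ref{lem:trap} shows that the gap of WIP is of order $N$. \qed

\section{Conclusion and future work}\label{sec:conclusion}

Desynchronizing the bandits improves the local behavior of WIP, and it raises the stability threshold from $1/2$ to $\kappa_*$. Asymptotic optimality, however, cannot be transferred from one degree of synchrony to any other.

Two questions remain open. First, the bandit of Theorem~\ref{th:main} has a very large state space. We do not know how many states are needed for $A=\{1\}$ and $B=\{0\}$, except that three are not enough \cite{WW2}. Second, Theorem~\ref{th:thresholds}(iii) is a local statement. The threshold for uniform \emph{global} attraction at $h=0$ lies in $[1/2,\kappa_*]$, and we have not determined it.

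\appendix

\section{Three general lemmas}\label{apx:tools}

\subsection{Rewards with prescribed indices}

Given ergodic matrices and an order on the states, define the \emph{marginal works}
\begin{equation}\label{eq:work}
w_{i,s}:=1+\sum_{t\ge0}\dd_i(\pp^{\pi_s})^t\ba^s,\qquad 1\le i\le d,\quad 0\le s\le d .
\end{equation}
Let $\Lambda_{i,s}(\nu)$ be the advantage in state $i$ computed with the bias of $\pi_s$. It is affine in $\nu$ with slope $-w_{i,s}$.

\begin{lemma}\label{lem:rewards}
Let $\nu_1>\dots>\nu_d$, and put $s(\nu):=\#\{i:\nu_i>\nu\}$ and $I_i(\nu):=\int_\nu^{\nu_i}w_{i,s(u)}\,du$ (an ordinary integral). Suppose that $(\nu_i-\nu)I_i(\nu)>0$ for all $i$ and all $\nu\ne\nu_i$, as is the case when all $w_{i,s}$ are positive. Then there are rewards for which $\Lambda_i=I_i$. In particular, the bandit is strictly indexable with indices $\nu_i$, and $\Lambda_i(\nu_s)\neq0$ for $i\ne s$.
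\end{lemma}

\begin{proof}
Let $\mm^s$ be the stationary law of $\pi_s$, and set $\rr^0=0$. Since $m^s_s>0$, we can choose $R^1_1,R^1_2,\dots$ in turn so that $\pi_s$ and $\pi_{s-1}$ have the same gain at the charge $\nu_s$. The difference of these gains is $m^{s-1}_s\Lambda_{s,s}(\nu_s)$. Hence $\Lambda_{s,s}(\nu_s)=0$, and the two policies also have the same bias at $\nu_s$, up to a constant. The function $\nu\mapsto\Lambda_{i,s(\nu)}(\nu)$ is therefore continuous and vanishes at $\nu_i$, so it equals $I_i$. The sign condition says that the gain and bias of $\pi_{s(\nu)}$ solve \eqref{eq:bellman}.
\end{proof}

\subsection{Concentration and the value of the gap}

\begin{lemma}\label{lem:martingale}
Let $f\in[-1,1]^d$ and $Z_f(t):=\big(\MM(t)-\MM(0)-\int_0^t(\phi(\MM)-\MM)\big)f$. For $0<\epsilon\le4T$,
\[
\mathbb P\Big[\sup_{t\le T}|Z_f(t)|\ge\epsilon\Big]\le2e^{-N\epsilon^2/(16T)} .
\]
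\end{lemma}

\begin{proof}
A ring changes the value of $f$ at one bandit by some $u\in[-2,2]$, and $e^{\theta u}-1-\theta u\le4\theta^2$ when $|\theta|\le1/2$. Each clock rings at mean rate $1$, and the bandits move independently given the actions. Hence $\exp(\theta NZ_f(t)-4\theta^2Nt)$ is a supermartingale. Apply the maximal inequality with $\theta=\pm\epsilon/(8T)$.
\end{proof}

By Gronwall's lemma, for all $T,\epsilon>0$ there are $C,c>0$ such that, from every initial state,
\begin{equation}\label{eq:lln}
\mathbb P\big[\|\MM(T)-\Phi_T(\MM(0))\|_1>\epsilon\big]\le Ce^{-cN}.
\end{equation}
The same proof applies when the transition matrices depend on time.

Let $\mm^*\in\zz_s$. In a configuration $\mm$, let $m_i^{\times}$ be the mass in state $i$ that WIP leaves passive if $i<s$, or makes active if $i>s$. Put $\ell(\mm):=\sum_{i\ne s}|\Lambda_i(\nu_s)|\,m_i^{\times}$. This function is continuous and vanishes on $\zz_s$. Average the bracket of \eqref{eq:bellman}, with $\nu=\nu_s$, over the stationary states and actions of WIP. The terms in $\bv$ cancel, so $\wip/N=\Gamma(\nu_s)+\nu_s\alpha-\mathbb E\,\ell(\MM)$. The same computation for the relaxed problem, where $\mm^*$ has no loss, gives $\rel=\Gamma(\nu_s)+\nu_s\alpha$. Therefore
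\begin{equation}\label{eq:gap}
N\rel-\wip=N\,\mathbb E\,\ell(\MM),
\end{equation}
where $\MM$ has the stationary law. Our estimates hold for every stationary law, hence for every initial state.

Equations \eqref{eq:lln} and \eqref{eq:gap} give the known sufficient conditions of \cite{WW,GGY}. If $\mm^*$ is a uniform global attractor, the gap is $o(N)$. If it is also non-singular, the gap is exponentially small.

\subsection{A criterion for a linear gap}

\begin{lemma}\label{lem:trap}
Fix $h$. Let $\mm^*\in\zz_s$, with $\Lambda_i(\nu_s)\ne0$ for $i\ne s$. Let $\uu\subset\Delta^d$ be a closed set that does not contain $\mm^*$, let $T>0$ be an epoch and let $c_0>0$. Assume the following.
\begin{enumerate}[(a)]
\item The only entire trajectory contained in $\zz_s$ is $\mm^*$.
\item From every initial state in $\uu$, $\mathbb P[\MM(T)\notin\uu]\le Ce^{-c_0N}$.
\item There are a multiple $T'$ of $T$ and piecewise constant transition matrices $\tilde\pp^a(t)$ with
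\[
c_1:=\int_0^{T'}\max_{i,a}\mathrm{KL}\big(\tilde\pp^a_i(t)\,\|\,\pp^a_i\big)<c_0/2 ,
\]
whose mean field trajectory from $\mm^*$, for the same priority order, is in the interior of $\uu$ at time $T'$.
\end{enumerate}
Then $\liminf_N(\opt-\wip)/N>0$.
\end{lemma}

\begin{proof}
Let $E=\{\MM(T')\in\uu\}$, and let $\tilde{\mathbb P}$ be the law of the system with the modified matrices. By continuity and \eqref{eq:lln}, there is an open neighborhood $\mathcal V$ of $\mm^*$, disjoint from $\uu$, from which $\tilde{\mathbb P}[E]\ge1/2$ for large $N$. The clocks are unchanged, so the chain rule gives $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le Nc_1$. We also have $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}[E]\log(1/\mathbb P[E])-\log2$. Hence $\mathbb P[E]\ge\frac14e^{-2c_1N}$ from $\mathcal V$. In the stationary regime,
\begin{align*}
\tfrac14e^{-2c_1N}\,\mathbb P[\MM(0)\in\mathcal V]&\le\mathbb P[\MM(0)\notin\uu,\ \MM(T')\in\uu]\\
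&=\mathbb P[\MM(0)\in\uu,\ \MM(T')\notin\uu]\le\frac{T'}{T}Ce^{-c_0N}.
\end{align*}
So the stationary probability of $\mathcal V$ tends to $0$.

Suppose that $\mathbb E\,\ell(\MM)\to0$ along a subsequence, and extract a weak limit of the stationary laws. Since $\ell>0$ outside $\zz_s$, the support $S$ of this limit lies in $\zz_s$. By \eqref{eq:lln} the limit is invariant under every $\Phi_t$. Thus $\Phi_t(S)=S$, and $S$ is a union of entire trajectories. By (a), $S=\{\mm^*\}$. The probability of $\mathcal V$ then tends to $1$ along the subsequence, which is a contradiction. We conclude by \eqref{eq:gap} and \eqref{eq:rel}.
\end{proof}

\section{An auxiliary system that measures its own synchrony}\label{apx:aux}

\subsection{Definition}

Let $\beta=1/256$ and $\eta=1/200$. Choose $\rho>0$ so that every point of $A$ is at distance at least $2\rho$ from every point of $B$. We will fix a large integer $r$, and then a large integer $p$. Put
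\[
\omega=\frac{2\pi}p,\quad n=(r+2)p,\quad J=\Big[\frac1p,\frac2p\Big],\quad
\lambda=(1-\omega^2)e^{i\omega},\quad \xi=\frac{\lambda-1}{i\omega}=1+O(\omega).
\]
A last parameter $\delta\ge0$ is small in terms of $r$ and $p$. None of these choices depends on $h$. In this appendix the constants in $O(\cdot)$ are absolute.

For a word $(a_1,\dots,a_n)\in\{0,1\}^n$, let $j_0$ be the first $j$ with $a_j=1$. For $1\le l\le r$, let $j_l$ be the first $j\ge j_{l-1}+3p/4$ with $a_j=1$. Put
\[
\hat h:=1-\frac1{rp}\sum_{l=1}^r(j_l-j_{l-1}-p)^2 .
\]
The \emph{verdict} of the word is $1$ if all the $j_l$ exist and $\hat h$ is at distance less than $\rho$ from $B$. Otherwise it is $0$.

An \emph{inner state} $\sigma$ consists of a \emph{phase} $k\in\mathbb Z/p\mathbb Z$, a \emph{bit}, and a \emph{record}. The record is either ``idle'' or a binary word of length less than $n$. The set $\Sigma$ of inner states does not depend on $\delta$. Given a real \emph{level} $U$ and an action $a$, the inner state is updated by the following rules, all of which read the old state.
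\begin{enumerate}[(R1)]
\item If $|U|\le1$, then with probability $128\omega^2$ the phase is resampled from the law $k'\mapsto(1+\frac\varsigma2\cos\omega k')/p$. Here $\varsigma=1$ if the bit is $1$, $U>12\delta$ and $a=0$; $\varsigma=-1$ if the bit is $1$, $U<-12\delta$ and $a=1$; and $\varsigma=0$ otherwise. A phase that is not resampled increases by $1$.
\item If $U\in[1/4,1]$ and $a=0$, the record becomes the empty word. If $U\in J$ and the record is a word, $a$ is appended to it. If the word then has length $n$, the bit becomes its verdict and the record becomes idle.
\item If $U\in[3\delta,4\delta]$ and $a=0$, the bit is set to $1$ with probability $\eta/2$. If $U\in[-2\delta,-\delta]$ and $a=1$, the bit is set to $0$.
\item If $|U|>1$, then with probability $\delta^2$ the bit is resampled from the Bernoulli law of mean $\eta$ and, independently, the record is resampled uniformly.
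\end{enumerate}
When no rule prescribes otherwise, the bit is kept and the record becomes idle. The action has no effect if $|U|<\delta$ or $|U|>1$.

For a law $\mu$ on $\Sigma$, let $x$ be the mean of the bit, and put
\[
z:=64\,\xi\sum_\sigma\mu_\sigma e^{i\omega k},\qquad y:=\Re z .
\]
Let $U$ be independent of $\sigma\sim\mu$, with density $\beta$ on $[-1,1]$ and its remaining mass outside this interval. Let $F_\delta(\mu)$ be the law of the updated state when $a=\mathbf 1_{U>y}$. The auxiliary system is
\begin{equation}\label{eq:aux}
\partial\mu=F_\delta(\mu)-\mu .
\end{equation}
Moving $y$ to $y'$ changes a relevant action with probability at most $\beta|y-y'|$. Hence $F_\delta$ is $2$-Lipschitz for $\|\cdot\|_1$. Also $\|F_\delta(\mu)-F_0(\mu)\|_1=O(\delta)$.

In the \emph{controlled} system, a function $\theta(t)$ with $|\theta|\le16\omega$ adds $-\theta\sin(\omega k')/(32\omega p)$ to the resampling law of (R1). Relative entropy is at most the $\chi^2$ distance. So the relative entropy of one controlled update with respect to the original one is at most
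\begin{equation}\label{eq:cost}
128\omega^2\cdot2\,\big(\theta/(32\omega)\big)^2\le\theta^2 .
\end{equation}
Unless a control is mentioned, $\theta=0$.

\subsection{Equation for the signal}

The phase is resampled with total probability $2\beta\cdot128\omega^2=\omega^2$. The mean of $e^{i\omega k'}$ under the resampling law is $\varsigma/4-i\theta/(64\omega)$. Moreover $\mathbb E[\varsigma\mathbf 1_{|U|\le1}]=\beta xS(y)$, where $S(y):=\operatorname{sign}(y)(\min(|y|,1)-12\delta)^+$. It follows that
\begin{equation}\label{eq:z}
\partial z=(\lambda-1)(z-\theta)+8\omega^2\xi\,x\,S(y).
\end{equation}
Let $\theta=0$. Since $|S(y)|\le|z|$, we have $\partial z=(i\omega+O(\omega^2))z$. Hence every solution, of any amplitude, satisfies
\begin{equation}\label{eq:rotation}
z(t+u)=z(t)\exp\big(i\omega u+O(\omega^2u)\big),\qquad u\ge0 .
\end{equation}

\subsection{Reliability of the verdict}

\begin{lemma}\label{lem:test}
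If $r$ and then $p$ are large enough, the following holds for all $h$ and $\delta$. Take a solution of \eqref{eq:aux} and a time $t_0$ with $y(t_0)\ge1/4$. Let $t_1<t_2<\cdots$ be the rings of one clock after $t_0$. Let $U_j$ be independent and uniform on $J$, and let $a_j=\mathbf 1_{U_j>y(t_j)}$. Then, with probability at least $1-\eta$, all the $j_l$ exist and $|\hat h-h|<\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:rotation}, for $0\le t-t_0\le n$,
\[
y(t)=|z(t_0)|\big(\cos(\arg z(t_0)+\omega(t-t_0))+O(r\omega)\big).
\]
We have $|z(t_0)|\ge1/4$ and $U_j=O(\omega)$. So there is an absolute constant $C$ such that, if $t_j$ is farther than $Cr$ from the zeros of the cosine, then $a_j=1$ exactly when the cosine is negative. Let $\tau_l=\tau_0+lp$ be the times after $t_0$ at which the cosine changes from positive to negative. Since $|z|\le64|\xi|$, the cosine is at least $1/300$ at $t_0$. Thus $t_0$ is at a distance of order $p$ from the zeros, and $\tau_0\le t_0+p/2$.

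Let $N_l$ be the number of rings in $(t_0,\tau_l]$. By the inequalities of Markov and Kolmogorov, the following two events have probability tending to $1$ as $p\to\infty$, uniformly in $h$:
\begin{itemize}
\item each interval $[\tau_l-Cr,\tau_l+Cr]$, $0\le l\le r$, contains at most $p^{1/4}$ rings;
\item the number of rings in every subinterval of $(t_0,t_0+n]$ is within $p/10$ of its length.
\end{itemize}
On these events, $|j_l-N_l|\le p^{1/4}+1$ for all $l\le r$. For $l=0$ this follows from the description of the $a_j$. If it holds for $l$, the ring numbered $\lceil j_l+3p/4\rceil$ falls in $(\tau_l+0.6p,\tau_l+0.9p)$, where the cosine is positive. So it holds for $l+1$. In particular $j_r\le n$.

The variables $Y_l=(N_l-N_{l-1}-p)/\sqrt p$ are independent, and each count $N_l-N_{l-1}$ is binomial or Poisson. Hence $\mathbb EY_l^2=1-h+O(1/p)$ and $\mathbb EY_l^4=O(1)$. By Chebyshev's inequality, for $r$ and $p$ large, $r^{-1}\sum Y_l^2$ is within $\rho/2$ of $1-h$ with probability at least $1-\eta/2$. Replacing $N_l$ by $j_l$ changes the square root of this average by $O(p^{-1/4})$.
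\end{proof}

\subsection{Equation for the bit}

Given a solution, follow a tagged bandit with initial law $\mu(0)$. At each ring of its clock it draws a fresh level $U$ and receives the action $\mathbf 1_{U>y(t)}$. Its law at time $t$ is $\mu(t)$, because both solve the same linear equation.

It is convenient to count a verdict at the moment its word begins. Let $\hat b(t)$ be the bit that the tagged bandit holds just before its first ring, at time $t$ or later, with a level outside $J$. Put $X(t):=\mathbb E\,\hat b(t)$. The variable $\hat b(t)$ is the current bit unless the next level is in $J$. Hence
\begin{equation}\label{eq:Xx}
|X-x|\le\beta/p\le\eta .
\end{equation}
The process $\hat b$ changes only at rings with $U\notin J$. Just before such a ring it equals the current bit, which is independent of $U$ and of all later rings and levels. Summing its expected changes at these rings gives
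\begin{equation}\label{eq:X}
\partial X=q\,(v-x)+q_+(1-x)-q_-x+\gamma\,(\tilde\eta-x).
\end{equation}
Here $\gamma=(1-2\beta)\delta^2$ and, with $|\cdot|$ denoting length,
\begin{gather*}
q=(\beta/p)^n\beta\,\big|[\tfrac14,1]\cap(-\infty,y)\big|,\\
q_+=\tfrac12\eta\beta\,\big|[3\delta,4\delta]\cap(-\infty,y)\big|,\qquad
q_-=\beta\,\big|[-2\delta,-\delta]\cap(y,\infty)\big| .
\end{gather*}
The first term of \eqref{eq:X} accounts for a word that begins at time $t$ and is followed by $n$ levels in $J$. The number $v(t)$ is the probability that its verdict is $1$. The last term comes from (R4), and $0\le\tilde\eta(t)\le\eta+\beta/p\le2\eta$. Equation \eqref{eq:X} also holds in the controlled system. Without control, Lemma~\ref{lem:test} shows that, whenever $q>0$,
\[
v\le\eta\quad\text{if }h\in A,\qquad v\ge1-\eta\quad\text{if }h\in B .
\]

\subsection{Extinction, persistence and ignition}

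\begin{lemma}\label{lem:aux}
The following statements hold, with constants that depend neither on $h$ nor on the solution.
\begin{enumerate}[(i)]
\item For small $\delta>0$ there is $T_A$ such that, if $h\in A$, every solution satisfies $|z(t)|\le\delta/4$ for $t\ge T_A$.
\item Let $\delta=0$ and $\zeta>0$. There is $T_B(\zeta)\ge1$ such that, if $h\in B$, every solution with $x(0)\ge0.9$ and $|z(0)|\ge\zeta$ satisfies $x(t)\ge0.95$ and $|z(t)|\ge0.8$ for $t\ge T_B(\zeta)$.
\item Let $0<\zeta\le\omega^2$, and let $\delta>0$ be small in terms of $\zeta$. From any law with $z=0$, some piecewise constant control of duration $O(1/\delta)$, with $\int\theta^2\le9\zeta^2/\omega^2$, leads to a law with $x\ge0.9$ and $|z|\ge\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We cut time into blocks of length $\langle p\rangle$. By \eqref{eq:rotation}, during a block without control, $z$ makes one turn at almost constant speed and $|z|$ changes by a factor $1+O(\omega)$.

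\emph{Proof of (i).} Suppose that $X\ge4\eta$ throughout a block, so that $x\ge3\eta$. The first term of \eqref{eq:X} is then non-positive, and the last is at most $-\eta\gamma$. We claim that the two middle terms have a non-positive integral over the block. This is clear if $q_+$ vanishes on the block. Otherwise $y>3\delta$ at some time, so $|z|\ge2.9\delta$ on the whole block. Since $\arccos(2/2.9)>\pi/4$, we have $y<-2\delta$ during a time at least $p/5$. Therefore
\[
\int q_-x\ge\tfrac35\eta\beta\delta p\ge\tfrac12\eta\beta\delta(p+1)\ge\int q_+ .
\]
So $X$ decreases by at least $\eta\gamma p$ over such a block.

Over any part of any block, $X$ increases by at most $(p+1)((\beta/p)^n+\delta+\delta^2)\le\eta$. The values $X_j$ at the ends of the blocks thus satisfy $X_{j+1}\le\max(5\eta,X_j-\eta\gamma p)$. After a bounded time we have $X\le6\eta$ and $x\le7\eta$ forever. The last term of \eqref{eq:z} is then at most $\omega^2|z|/2$ in modulus. As $|\lambda|=1-\omega^2$, from then on $|z|$ decays at least as fast as $e^{-\omega^2t/2}$.

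\emph{Proof of (ii).} Equations \eqref{eq:Xx} and \eqref{eq:X} give
\begin{equation}\label{eq:XB}
\partial X\ge q\,(1-2\eta-X).
\end{equation}
Hence $X\ge0.9-\eta$ and $x\ge3/4$ at all times. Consider a block that starts with $0<|z|\le0.9$. On this block $|z|\le1$, so $S(y)=y$. We have $\Re(\lambda-1)=-\frac32\omega^2+O(\omega^4)$ and $\Re(y/z)=\cos^2\arg z$. By \eqref{eq:z},
\[
\partial\log|z|\ge\Re\frac{\partial z}{z}-O(\omega^4)\ge\omega^2\big(-\tfrac32+6\cos^2\arg z\big)-O(\omega^3).
\]
The integral of $\cos^2\arg z$ over the block is $p/2+O(1)$. So $\log|z|$ gains at least $\omega^2p$. It follows that, after a time that depends only on $\zeta$, $|z|\ge0.8$ forever. From then on, $y\ge1/2$ during a time at least $p/4$ in each block, and the integral of $q$ over a block is bounded below. By \eqref{eq:XB}, after a further bounded time $X\ge1-3\eta$, and so $x\ge0.95$.

\emph{Proof of (iii).} First take $\theta=5\delta$. As long as $|z|\le12\delta$, we have $S(y)=0$, and \eqref{eq:z} gives $|z-5\delta|\le5\delta e^{-\omega^2t}$. Hence $|z|\le10\delta$ throughout, and $y\ge4\delta$ for $t\ge2/\omega^2$. From that time on, \eqref{eq:X} gives
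\[
\partial X\ge\tfrac12\eta\beta\delta\,(1-\eta-X)-\delta^2 .
\]
For small $\delta$ we reach $X\ge0.95$ in time $O(1/\delta)$, with $\int\theta^2=O(\delta)$.

Next take $\theta=2\zeta/\omega$ during a time $\langle1\rangle\in[1,2]$. Then $\partial z=-2i\xi\zeta+O(\omega|z|)$. So $|z|=O(\zeta+\delta)$ during this stage, and at its end $z=-2i\xi\zeta\langle1\rangle+O(\delta+\omega\zeta)$. This gives $|z|\ge\zeta$. Meanwhile $q=0$ and $X$ changes by $O(\delta)$, so $x\ge0.9$. This stage adds at most $8\zeta^2/\omega^2$ to $\int\theta^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{apx:main}

The integers $r$ and $p$ are now fixed. The remaining constants are chosen in the order $\epsilon_0$, $c_0$, $\zeta$, $\delta$, $L$, all independently of $h$. We take $1/\delta$ to be an integer, and $L$ to be a large multiple of $4p/\delta$.

\subsection{Definition of the bandit}

Cut $[-2,2]$ into cells of length $1/L$, and identify each cell with its midpoint. Put $g(\sigma):=\Re(\xi e^{i\omega k})$. Let $f_\sigma$ be the law on cells that has density
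\[
\tfrac12-\beta-\tfrac14g(\sigma)\ \text{ on }[-2,-1],\qquad\beta\ \text{ on }[-1,1],\qquad\tfrac12-\beta+\tfrac14g(\sigma)\ \text{ on }[1,2].
\]
A state of the bandit is a pair $(\sigma,u)$, where $u$ is a cell. Under action $a$, the new inner state $\sigma'$ is given by (R1)--(R4) with $U=u$. The new cell is then drawn from $f_{\sigma'}$. We order the states by decreasing $u$, and arbitrarily inside each cell.

Under any policy and from any state, the probability of being at $(\sigma,u)$ after three transitions is at least $\epsilon f_\sigma(u)$, where $\epsilon>0$ does not depend on $L$. Indeed, the first transition can lead to a cell in $[-1,1]$. The second can resample the phase and lead to a cell outside $[-1,1]$. The third can apply (R4). So the bandit is ergodic, and it mixes geometrically, uniformly in $L$ and in the policy.

\subsection{Indexability}

Fix a state $i$ and a policy $\pi_s$. Start from $i$, play $a$ once, and then follow $\pi_s$. Let $\mu^a_t$ be the law of the inner state after $t\ge1$ transitions, and put $d_t:=\mu^1_t-\mu^0_t$. By uniform mixing, $\sum_t\|d_t\|_1$ is bounded independently of $L$, $i$ and $s$.

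Given the inner state $\sigma$, the cell has law $f_\sigma$. The policy $\pi_s$ activates all cells above a certain one, together with some states of that cell. So the probability of activation given $\sigma$ is within $1/L$ of $C_0+C_1g(\sigma)$, for some constants $C_0,C_1$. Hence
\[
w_{i,s}=1+C_1\sum_{t\ge1}d_t\,g+O_\delta(1/L).
\]
We claim that the sum vanishes. Let $\psi(\sigma):=\sin\omega k$. This function has mean zero under each resampling law of (R1). So $d_1\psi=0$ and, whatever the actions, for $t\ge1$,
\[
\mathbb E[\psi(\sigma_{t+1})\mid\sigma_t=\sigma]=\Im(\lambda e^{i\omega k})=\psi(\sigma)+\omega g(\sigma).
\]
Thus $\omega\,d_tg=d_{t+1}\psi-d_t\psi$, and the sum telescopes to $0$. For large $L$, all the $w_{i,s}$ lie in $[1/2,3/2]$. By Lemma~\ref{lem:rewards}, any decreasing sequence of indices is realized by some rewards.

\subsection{The fixed point}

Let $\pp^*$ be the matrix of the policy that activates the cells $u>0$, and let $\mm^*$ be its stationary law. Under this policy $\varsigma=0$ always. So $z=0$ at $\mm^*$, and the cells $u>0$ have total mass $1/2$. Choose a rational $\alpha\in(1/2,1/2+\beta/L)$ that is not a partial sum of $\mm^*$. Then $\mm^*$ lies in a single zone $\zz_s$, and the state $s$ belongs to the cell $[-1/L,0]$. Actions have no effect in the cells with $|u|<\delta$. Therefore
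\begin{equation}\label{eq:neutral}
\phi(\mm)=\mm\pp^*\quad\text{whenever the budget runs out in a cell with }|u|<\delta .
\end{equation}
This applies on all of $\zz_s$. Hence $\mm^*$ is the fixed point of $\phi$, and it is non-singular. As $\pp^*$ is irreducible and aperiodic, $\mm^*$ is locally stable for every $h$, and it is the only entire trajectory in $\zz_s$. This proves (i), and also hypothesis (a) of Lemma~\ref{lem:trap}.

We choose the indices with $|\nu_i-\nu_s|=4^{|i-s|}$ for $i\ne s$. Since the marginal works lie in $[1/2,3/2]$, the numbers $\Lambda_i(\nu_s)$ then decrease strictly in $i$, as claimed in Section~\ref{sec:main}.

\subsection{Comparison with the auxiliary system}

For a configuration $\mm$, let $\mu=\mu(\mm)$ be its marginal on $\Sigma$. This defines $x$, $y$ and $z$ as functions of $\mm$. For each state $(\sigma,u)$, put
\[
\chi_{\sigma,u}(\sigma',u'):=\mathbf 1_{\sigma'=\sigma}\Big(\mathbf 1_{u'\ge u}-\sum_{u''\ge u}f_\sigma(u'')\Big),\qquad\err(\mm):=\max_{\sigma,u}|\mm\chi_{\sigma,u}| .
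\]
These functions satisfy $|\chi|\le1$ and $\pp^a\chi=0$. Along a mean field trajectory, $\partial(\mm\chi)=-\mm\chi$. So $\err=0$ on entire trajectories and on trajectories started at $\mm^*$.

We claim that, with a constant $C$ that depends only on $|\Sigma|$,
\begin{equation}\label{eq:projection}
\|\mu(\phi(\mm))-F_\delta(\mu(\mm))\|_1\le C\big(\err(\mm)+1/L\big).
\end{equation}
Let $t\in[-1,1]$ be an endpoint of a cell. Up to an error $|\Sigma|\,\err(\mm)$, the mass of the cells above $t$ is
\[
\tfrac12-\beta+\tfrac14\mu g+\beta(1-t)=\tfrac12+\beta(y-t).
\]
Since $|\alpha-1/2|\le\beta/L$, WIP applies the action $\mathbf 1_{u>y}$ in every cell of $[-1,1]$ that is farther than a constant times $\err(\mm)+1/L$ from $y$. The other cells of $[-1,1]$ have a total mass of that same order. Finally, under the action $\mathbf 1_{u>y}$, the update rule is constant on each of a bounded number of intervals of cells. For each $\sigma$, the mass of such an interval is within $2\err(\mm)$ of its mass under $\mu_\sigma f_\sigma$. This proves \eqref{eq:projection}.

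A control $\theta(t)$ defines modified matrices $\tilde\pp^a(t)$. The identity $\tilde\pp^a\chi=0$ and the bound \eqref{eq:projection} remain true for the controlled systems, with the same proofs.

\subsection{The case $h\in B$}

\paragraph*{Step one: a trapping set.} Let $T=\langle T_B(1/2)\rangle$ and
\[
\uu:=\{\mm:\ x\ge0.9,\ |z|\ge1/2,\ \err(\mm)\le\epsilon_0\}.
\]
This closed set does not contain $\mm^*$. Start the $N$ bandits in $\uu$. Consider the event that $|Z_f|\le\epsilon_0/4$ on $[0,T]$ for all the functions $f=\chi_{\sigma,u}$ and for the indicators $f$ of all inner states. On this event,
\[
\err(\MM(t))\le e^{-t}\epsilon_0+\epsilon_0/2,\qquad t\le T .
\]
To see this, note that $W=\MM\chi-Z_\chi$ solves $\partial W=-W-Z_\chi$. In particular $\err(\MM(T))\le\epsilon_0$.

By \eqref{eq:projection} and Gronwall's lemma, $\mu(\MM(T))$ is within $C'(\epsilon_0+\delta+1/L)$ of the solution of \eqref{eq:aux} with $\delta=0$ and the same initial law. Here $C'$ depends only on $|\Sigma|$ and $T_B(1/2)$. By Lemma~\ref{lem:aux}(ii), we can fix $\epsilon_0\in(0,1)$ so that $\MM(T)\in\uu$ on this event whenever $\delta\le\epsilon_0$ and $1/L\le\epsilon_0$. Lemma~\ref{lem:martingale} and a union bound now give hypothesis (b) of Lemma~\ref{lem:trap}, with
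\[
c_0:=\frac{\epsilon_0^2}{256\,(T_B(1/2)+1)} .
\]
The prefactor depends on $L$, but the exponent $c_0$ depends neither on $\delta$ nor on $L$.

\paragraph*{Step two: a cheap way in.} Choose $\zeta\in(0,\omega^2]$ with $9\zeta^2/\omega^2<c_0/2$. Start the auxiliary system at $\mu(\mm^*)$ and apply the control of Lemma~\ref{lem:aux}(iii). Then let it run without control for a time in $[T_B(\zeta),T_B(\zeta)+T]$, chosen so that the total duration $T'$ is a multiple of $T$. The length of this last stage is bounded independently of $\delta$. For small $\delta$, Lemma~\ref{lem:aux}(ii) and Gronwall's lemma give $x\ge0.94$ and $|z|\ge0.7$ at time $T'$.

Fix such a $\delta$, small enough also for Lemma~\ref{lem:aux}(i). Then $T'$ is bounded uniformly in $h$. The controlled mean field trajectory of the bandit, started at $\mm^*$, has $\err=0$. By \eqref{eq:projection}, its marginal stays within $O_\delta(1/L)$ of the auxiliary trajectory up to time $T'$. For large $L$ it therefore ends in the interior of $\uu$. By \eqref{eq:cost}, $c_1\le\int\theta^2<c_0/2$. This is hypothesis (c), and Lemma~\ref{lem:trap} proves (iii).

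\subsection{The case $h\in A$}

Let $\mm(\cdot)$ be an entire trajectory, so that $\err=0$ along it. For any time $t$, compare its marginal with the solution of \eqref{eq:aux} that starts from the same law at time $t-\langle T_A\rangle$. By \eqref{eq:projection} and Lemma~\ref{lem:aux}(i), $|z(t)|\le\delta/4+O_\delta(1/L)$. The proof of \eqref{eq:projection} shows that the budget runs out within $O(1/L)$ of $y(t)$. So for large $L$, \eqref{eq:neutral} applies at all times, and $\partial\mm=\mm(\pp^*-\ii)$. The only entire solution of this equation in $\Delta^d$ is $\mm^*$.

Hence $\mm^*$ is a uniform global attractor. It is non-singular, so \eqref{eq:lln} and \eqref{eq:gap} give the exponential bound. This proves (ii) and completes the proof of Theorem~\ref{th:main}. \qed

\section{Proof of Theorem~\ref{th:thresholds}}\label{apx:thresholds}

\subsection{Zeros of power series with bounded coefficients}

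Part (a) of the next lemma is the transversality property of \cite{Solomyak}. Part (b) concerns zeros on a given ray, in the spirit of \cite{BBBP}.

\begin{lemma}\label{lem:series}
Let $G(x)=1+\sum_{j\ge1}c_jx^j$ with $c_j\in[-1,1]$.
\begin{enumerate}[(a)]
\item The function $x^{-4}G(x)$ is strictly decreasing on $(0,\kappa_*]$.
\item $G$ has no non-real zero with $\Re(1/x)\ge1/\kappa_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $x^{-4}G(x)$ is $x^{-5}\big(-4+\sum(j-4)c_jx^j\big)$. By \eqref{eq:kappa} it is negative for $x<\kappa_*$. This proves (a).

For (b), write $k=\kappa_*$. Suppose that $x=|x|e^{i\varphi}$ is such a zero. We may assume $0<\varphi<\pi/2$. With $C=\cos\varphi$, we have $|x|\le kC$. Every zero of $G$ has modulus at least $1/2$, so $C>0.77$. For each integer $m$, the imaginary part of $e^{-im\varphi}G(x)=0$ gives
\begin{equation}\label{eq:ray}
\sin m\varphi\le\sum_{j\ge1}(kC)^j\,|\sin(j-m)\varphi| .
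\end{equation}

\emph{Case $0.77\le C\le0.96$.} Take $m=3$, and use $|\sin l\varphi|\le l\sin\varphi$ for the terms $j\ge4$. Dividing by $C^2\sin\varphi$ gives
\[
4-2k-k^2-C^{-2}\le\frac{k^4C^2}{(1-kC)^2}.
\]
The left side is concave in $C$ and the right side is convex. At $C=0.77$ they equal $0.59\ldots$ and $0.42\ldots$, and at $C=0.96$ they equal $1.19\ldots$ and $1.15\ldots$. So the inequality fails on the whole interval.

\emph{Case $0.96\le C<1$.} Here $\varphi<0.284$. Take $m=4$. We have $\sin l\varphi\ge0$ for $l\le\pi/\varphi$, and $\sum_{l\ge1}t^l\sin l\varphi=t\sin\varphi/(1-2tC+t^2)$. Hence
\[
\sum_{l\ge1}(kC)^l|\sin l\varphi|\le\frac{kC\sin\varphi}{1-(2k-k^2)C^2}+\frac{2k^{\pi/\varphi}}{1-k}.
\]
Dividing \eqref{eq:ray} by $C^3\sin\varphi$ and writing $D=C^2$, we get
\[
H(D):=8-4k-2k^2-k^3-\frac{4-k}{D}-\frac{k^5D}{1-(2k-k^2)D}\le\frac{2k^{4+\pi/\varphi}}{(1-k)\sin\varphi}.
\]
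The function $H$ is concave on $(0,1]$, and $H(1)=0$ by \eqref{eq:kappa}. Also $H(0.96^2)=0.097\ldots>1-0.96^2$. Hence $H(D)\ge1-D=\sin^2\varphi$, and we obtain
\[
\sin^3\varphi\le1.02\,e^{-1.35/\varphi}.
\]
But on $(0,0.284]$ we have $\sin^3\varphi\ge0.9\varphi^3$, while $\varphi^{-3}e^{-1.35/\varphi}$ is increasing and smaller than $0.38$. This is a contradiction.
\end{proof}

\subsection{Proof of (i)}

Let $\bv$ be a real row vector of sum zero. Then $\|\bv\pp^{\pi_s}\|_1\le\kappa\|\bv\|_1$ and $|\bv\ba^s|\le\|\bv\|_1/2$. Also $\|\dd_s\|_1\le2\kappa$. By \eqref{eq:K}, $\|\bv\kk_s\|_1\le2\kappa\|\bv\|_1$. So every $\kk_s$ is stable for all $h$, and $\phi$ is $2\kappa$-Lipschitz. Hence $\|\Phi_t(\mm)-\mm^*\|_1\le2e^{-(1-2\kappa)t}$. Asymptotic optimality follows from \eqref{eq:lln} and \eqref{eq:gap}.

\subsection{Proof of (iii)}

By (i) we may assume $\kappa>0$. Fix $s$, write $\pp=\pp^{\pi_s}$, and define $c_j$ by $\kappa^jc_j=\dd_s\pp^{j-1}\ba^s$. The bounds above give $|c_j|\le1$. Let $G(x)=1+\sum c_jx^j$.

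Let $|\lambda|>\kappa$, and let $\bv$ be a complex row vector of sum zero. By \eqref{eq:K}, the equation $\bv\kk_s=\lambda\bv$ is equivalent to
\[
\bv=-(\bv\ba^s)\sum_{j\ge1}\lambda^{-j}\dd_s\pp^{j-1}.
\]
Multiplying by $\ba^s$, we see that for $|\lambda|>\kappa$,
\begin{equation}\label{eq:eigen}
\lambda\text{ is an eigenvalue of }\kk_s\text{ on vectors of sum zero}\iff G(\kappa/\lambda)=0 .
\end{equation}

By strict indexability, $\pi_s$ is optimal for all $\nu$ slightly smaller than $\nu_s$. On this range $\Lambda_s$ is positive and affine with slope $-w_{s,s}$, and it vanishes at $\nu_s$. Hence $G(\kappa)=w_{s,s}>0$.

Suppose that $\kappa<\kappa_*$ and that $\lambda$ is an eigenvalue with $\Re\lambda\ge1$. Then $x=\kappa/\lambda$ is a zero of $G$ with $\Re(1/x)\ge1/\kappa$. By Lemma~\ref{lem:series}(b), $x$ is real, so $x\in(0,\kappa]$. Lemma~\ref{lem:series}(a) and $G(\kappa)>0$ then give $G(x)>0$, which is a contradiction.

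\subsection{Proof of (iv)}

Let $\kappa\in(\kappa_*,1)$, and consider
\[
G(x)=1+\sum_{j=1}^nc_jx^j:=1-x-x^2-x^3+c_4x^4+x^5+\dots+x^n,
\]
where $c_4$ is chosen so that $G(\kappa_*)=0$. For $n=\infty$ we have $c_4=0.087\ldots$, and by \eqref{eq:kappa} the function $x^{-4}G(x)$ is strictly increasing on $[\kappa_*,1)$. So for a large finite $n$ we have $|c_4|\le1$ and $G(\kappa)>0$. Put $c_{n+1}=0$.

The bandit has one special state $s$, and states $(a,j,o)$ with $a\in\{0,1\}$, $1\le j\le n+1$ and $o\in\{\text{high},\text{low}\}$. At each transition, with probability $1-\kappa$, the new state is uniform. Otherwise:
\begin{itemize}
\item from $s$ under action $a$, the bandit moves to $(a,1,\cdot)$;
\item from $(a,j,o)$ under either action, it moves to $(a,\min(j+1,n+1),\cdot)$;
\item on moving to $(a,j,\cdot)$, the last coordinate is ``high'' with probability $(1+(2a-1)c_j)/2$.
\end{itemize}
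This bandit is ergodic and has coefficient $\kappa$. Put the high states first, then $s$, then the low states.

For both policies $\pi=\pi_s$ and $\pi=\pi_{s-1}$, the vector $\dd_s(\pp^{\pi})^{j-1}$ has mass $\kappa^jc_j$ on the high states and no mass on $s$. Hence $w_{s,s}=w_{s,s-1}=G(\kappa)>0$, and $G$ is the series in \eqref{eq:eigen}. All marginal works of the other states equal $1$. The hypothesis of Lemma~\ref{lem:rewards} therefore holds if $\nu_{s-1}-\nu_s$ and $\nu_s-\nu_{s+1}$ are large compared with the other gaps between indices. We obtain a strictly indexable bandit.

Since $w_{s,s}>0$, the policy $\pi_s$ is active a larger proportion of the time than $\pi_{s-1}$. Choose a rational $\alpha$ strictly between these two proportions. By continuity, some policy that randomizes between them in state $s$ is active a proportion $\alpha$ of the time. Its stationary law is a non-singular fixed point of $\phi$ in $\zz_s$. By \eqref{eq:eigen}, $\kk_s$ has the eigenvalue $\kappa/\kappa_*>1$, which violates \eqref{eq:stable} for every $h$. \qed

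\end{document}
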